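\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mix}{\textnormal{\textsc{mix}}}
\newcommand{\lin}{\textnormal{\textsc{lin}}}
\newcommand{\geo}{\textnormal{\textsc{geo}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Linear and Geometric Mixtures -- The Optimal Penalty per Segment}
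\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a compressor that mixes $m$ models whose probabilities are at least $2^{-B}$.
Mattern showed that Online Gradient Descent stays within a factor $b>1$ of the code length
of any piecewise constant sequence of weight vectors, up to a penalty per segment that is
independent of the input length. For $b=2$ his penalty is $O(m4^B/B)$ for linear mixtures and
$O(mB^2)$ for geometric mixtures. We determine the order of the smallest possible penalty for
every $1<b\le2$. For linear mixtures, $b=2$ and $m\le2^B$ it is $\Theta(B+\sqrt m)$, and it is
attained by a weight estimation scheme that stores $O(\log m)$ vectors. For geometric mixtures
it is $\Theta(B+\log\binom{m+k-1}{k})$ with $k=\lceil B^2/(b-1)\rceil$. The upper bounds hold on
every interval of every input. The lower bounds hold for all sequential coders, provided that
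$B$ exceeds a logarithmic threshold.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Compressors of the PAQ family run $m$ models side by side and merge their predictions with the
help of a weight vector. Good weights change along the input, so they have to be tracked.
Mattern \cite[Theorem 3.7]{mattern} analyzed Online Gradient Descent (OGD) with a fixed step
size for this task. For every input and every partition of it into segments $I_1,\dots,I_s$,
the code length $\ell$ of OGD obeys
\begin{equation}\label{eq:goal}
  \ell\;\le\; b\sum_{i=1}^s\ell^*(I_i)+K\cdot s .
\end{equation}
Here $\ell^*(I)$ is the code length of the best weight vector for $I$, the \emph{factor} $b>1$
is set by the step size, and the \emph{penalty} $K$ does not depend on the input length $n$.
His theorem covers all \emph{nice} mixtures. These have a compact convex weight space $\W$ and a
convex, differentiable code length with $|\nabla\ell|^2\le a\ell$, and the penalty is
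$ab^2|\W|^2/(4(b-1))$, where $|\W|$ is the diameter. For $b=2$, weights in the simplex and model
probabilities of at least $2^{-B}$, this gives $17m4^B/(4B)$ bits for linear mixtures and
$7mB^2/5$ bits for geometric mixtures \cite[Theorem 4.6]{mattern}. His bounds with factor $1$
follow by letting $b$ depend on $n$. He asked whether properties specific to the two mixtures
lead to stronger bounds.

\paragraph{Previous Work.}
Theorem 4.6 of \cite{mattern} is stated for the best single model per segment. Against that
weaker competitor Fixed Share \cite{fixedshare} already has a penalty of $O(B+\log m)$ for fixed
$b$. We keep the stronger competitor of \eqref{eq:goal}, which Mattern's proof handles too.

Most later work bounds the redundancy in terms of $n$. For Lipschitz convex losses Pasteris et al.\
\cite{pasteris} obtain the optimal order for all partitions at once. For linear mixtures,
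universal portfolios have redundancy $O(m\log n)$ \cite{cover}, recently with time per step
independent of $n$ \cite{portfolio26}, and Soft-Bayes has redundancy $O(\sqrt{nm\log m})$ in
linear time \cite{softbayes}. Geometric mixing is a form of logistic regression, where Bayesian
averaging gives $O(m\log(Bn))$ \cite{kakade,foster}; see \cite{shamir} for lower bounds.
Restarts \cite{willems,hazan} turn such results into tracking bounds. Since each letter costs
the competitor at least $2^{-B}$, the logarithmic bounds yield \eqref{eq:goal} with
$K=O(m(B+\log m))$ for fixed $b$.

There are also bounds in terms of $\ell^*$. Those of \cite{orabona,zhang,sakaue} involve
Lipschitz or smoothness constants, which are exponential in $B$ for linear mixtures. The bound of
\cite{tsai} avoids these constants but has a term linear in $m$ that grows with $n$. For geometric
mixtures the Exponentiated Gradient analysis of \cite{kivinen} gives a term $O(B^2\log m)$ for
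fixed $b$. To our knowledge, every penalty known for linear mixtures is at least linear in $m$ or
exponential in $B$, and the optimal penalty was not known for either mixture.

\paragraph{Our Contribution.}
We find the optimal order of $K$ in \eqref{eq:goal} for both mixtures
(Theorem \ref{thm:main} and Table \ref{tab:main}). For linear mixtures, fixed $b$ and $m\le2^B$
the answer is $B+m^{1/b}$. Thus a segment costs less than a constant per weight, and $B$ enters
only additively. The coder is still a linear mixture whose weights are estimated from the past,
and its cost per step is independent of $n$. We also settle $m>2^B$ and the dependence on $b$ as
$b\to1$. For geometric mixtures the upper bound builds on \cite{kivinen}; what is new there is
the exact order, including the lower bound. Finally, Mattern's penalty is optimal up to a
constant for the class of all nice mixtures (Example \ref{ex:nice}), so the gains have to come
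from specific properties of the two mixtures.

Section \ref{sec:tame} introduces \emph{tame} mixtures and proves code length bounds for them.
Section \ref{sec:bounds} shows that both mixtures are tame and derives the upper and lower bounds.
Section \ref{sec:conclusion} concludes.

\section{Preliminaries}

\paragraph{Notation.}
Boldface letters are vectors and matrices, $\vec e_i$ is a unit vector, $\vec1$ is the all-ones
vector and $|\cdot|$ is the euclidean norm. For $m\ge2$ let $\S\subset\mathbb R^m$ be the
probability simplex and let $\S_+$ be the set of its points with positive entries. The alphabet is
$\X=\{1,\dots,N\}$ with $N\ge2$. We write $\log$ for the base-two logarithm, but measure code
lengths and the relative entropy $\KL$ in nats. Throughout,
\[
  \eps=2^{-B}\le 1/N,\qquad \beta=\ln(1/\eps),\qquad 1<b\le2,\qquad \alpha=1-1/b\in(0,\tfrac12].
\]
The set $\P_\eps$ contains the distributions on $\X$ that give each letter probability at least
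$\eps$. For real $k\ge0$ let
\[
  F(k):=\sum_{j=1}^{m-1}\ln(1+k/j),\qquad\text{so that } F(k)=\ln\binom{m+k-1}{k}\text{ for integer }k.
\]
This function is increasing and concave with $F(0)=0$ and $F(1)=\ln m$. Hence scaling $k$ by a
constant changes $F(k)$ by at most a constant factor. The usual estimates for binomial coefficients
give $F(k)=\Theta(k\ln(2m/k))$ for $1\le k\le m$ and $F(k)=\Theta(m\ln(2k/m))$ for $k\ge m$.
Hidden constants are absolute unless we say otherwise.

\paragraph{The Setting.}
In step $t$ the models supply $p_1,\dots,p_m\in\P_\eps$. They form a matrix $\vec P_t$ with columns
$\vec p(x)=(p_i(x))_{i\le m}$. A \emph{coder} picks a distribution $q_t$ as a function of
$x_1,\dots,x_{t-1}$ and $\vec P_1,\dots,\vec P_t$, and spends $-\ln q_t(x_t)$ on the next letter
$x_t$. An \emph{input} is an arbitrary finite sequence of matrices and letters. We write $\ell(I)$ for
the code length that the coder spends on an interval $I$ of steps.

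\begin{definition}
For $\vec w\in\S$ the linear and the geometric mixture are
\[
  \lin(x;\vec w,\vec P):=\vec w\T\vec p(x),\qquad
  \geo(x;\vec w,\vec P):=\frac{\prod_i p_i(x)^{w_i}}{\sum_{y\in\X}\prod_i p_i(y)^{w_i}} .
\]
For a mixture $\mix$ we set $\ell(I,\vec w):=-\sum_{t\in I}\ln\mix(x_t;\vec w,\vec P_t)$ and
$\ell^*(I):=\min_{\vec w}\ell(I,\vec w)$. We omit $I$ when it is the whole input.
\end{definition}

Both mixtures lie in $\P_\eps$. For $\geo$ this holds because the denominator is at most $1$, by the
inequality of arithmetic and geometric means.

\begin{definition}
A coder has \emph{penalty} $K\ge0$ at factor $b$ for $\mix$ if \eqref{eq:goal} holds for all inputs and
all partitions of the input into intervals.
\end{definition}

\section{Tame Mixtures and Code Length Bounds}\label{sec:tame}

\paragraph{Tame Mixtures.}
The analysis of nice mixtures uses the euclidean distance and the tangent of the code length at the
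current weight vector. We allow other choices for both. A \emph{potential} is a continuous, strictly
concave function $h$ on $[0,\infty)$ that is nonnegative on $[0,1]$, continuously differentiable on
$(0,\infty)$ and has $h'(0+)=\infty$. For $\vec u\ge0$ and $\vec w>0$ its Bregman divergence is
\[
  D_h(\vec u,\vec w):=\sum_{i=1}^m\big[h(w_i)-h(u_i)+h'(w_i)(u_i-w_i)\big]\;\ge\;0 .
\]
On the simplex, $h(z)=-z\ln z$ gives $\KL(\vec u\|\vec w)$. For every potential and every $\vec u\in\S$,
\begin{equation}\label{eq:uniform}
  D_h(\vec u,\vec1/m)\le m\,h(1/m).
\end{equation}

\begin{definition}\label{def:tame}
A mixture $\mix$ is \emph{$(b,h)$-tame} if for all $\vec w\in\S_+$, $\vec P$ over $\P_\eps$ and $x\in\X$
there is an affine function $\Lambda$ such that all $\vec u\in\S$ satisfy
\begin{enumerate}
\item $\Lambda(\vec u)\le-\ln\mix(x;\vec u,\vec P)$ and
\item $\Lambda(\vec u)+D_h(\vec u,\vec w)\ge-\frac1b\ln\mix(x;\vec w,\vec P)$.
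\end{enumerate}
\end{definition}

For a tame mixture we estimate the weights by mirror descent \cite{beck}. We start at some
$\vec w_1=\vec v\in\S_+$. In step $t$ we code with $\mix(\cdot\,;\vec w_t,\vec P_t)$, take the function
$\Lambda_t$ that belongs to $(\vec w_t,\vec P_t,x_t)$ and set
\begin{equation}\label{eq:update}
  \vec w_{t+1}:=\arg\min_{\vec u\in\S}\ \Lambda_t(\vec u)+D_h(\vec u,\vec w_t).
\end{equation}

\begin{observation}\label{obs:three}
Let $\Lambda$ be affine, let $\vec w>0$ and let $\vec w^+$ minimize $\Lambda+D_h(\cdot,\vec w)$ over $\S$.
Since $h'(0+)=\infty$ we have $\vec w^+\in\S_+$. So the gradient at $\vec w^+$ is a multiple of $\vec 1$,
and for all $\vec u\in\S$
\[
  \Lambda(\vec u)+D_h(\vec u,\vec w)=\Lambda(\vec w^+)+D_h(\vec w^+,\vec w)+D_h(\vec u,\vec w^+).
\]
For $\Lambda=0$ we call $\vec w^+$ the \emph{projection} of $\vec w$. It satisfies
$D_h(\vec u,\vec w^+)\le D_h(\vec u,\vec w)$.
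\end{observation}

\paragraph{Bounds on the Code Length.}
We first compete with a single weight vector. It will pay to average over the start vector.

\begin{proposition}\label{prop:static}
Let $\mix$ be $(b,h)$-tame and let $\pi$ be a distribution on $\S_+$. The Bayesian average of the runs of
\eqref{eq:update} with start vector $\vec v\sim\pi$ has all $q_t\in\P_\eps$, and for every input and every
$\vec u\in\S$
\[
  \ell\le b\,\ell(\vec u)-b\ln\int e^{-D_h(\vec u,\vec v)}\,d\pi(\vec v).
\]
\end{proposition}
\begin{proof}
Fix $\vec v$ and write $\ell_t(\vec u)=-\ln\mix(x_t;\vec u,\vec P_t)$. We apply Property 1,
Observation \ref{obs:three} and Property 2, in this order:
\[
  \ell_t(\vec u)+D_h(\vec u,\vec w_t)\ge\Lambda_t(\vec w_{t+1})+D_h(\vec w_{t+1},\vec w_t)+D_h(\vec u,\vec w_{t+1})
  \ge\tfrac1b\,\ell_t(\vec w_t)+D_h(\vec u,\vec w_{t+1}).
\]
Summing over $t$ shows that the run from $\vec v$ spends at most $b\,\ell(\vec u)+bD_h(\vec u,\vec v)$.
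So the Bayesian average gives the input a probability of at least
$e^{-b\ell(\vec u)}\int e^{-bD_h}d\pi$, and $\int e^{-bD_h}d\pi\ge(\int e^{-D_h}d\pi)^b$ by Jensen's
inequality. Each $q_t$ is an average of members of $\P_\eps$.
\end{proof}

Our divergences are unbounded. Unlike in \cite{mattern}, we therefore cannot apply the proposition to a
run that begins in the middle of the input. Instead we start new copies of a base coder. The weights of
the copies follow \cite{hazan}. The idea of triggering restarts by the accumulated loss is from
\cite{zhang}.

Given an integer $M\ge2$ and a threshold $G>0$, the \emph{restart coder} works as follows.
\begin{enumerate}
\item The steps are divided into \emph{phases}. A phase ends with the step in which the restart coder's
  code length within the phase reaches $G$. Every $M$ consecutive phases form an \emph{epoch}.
\item When the $j$-th phase of an epoch begins, the weights of all running copies are multiplied by
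  $1-1/j$, and a fresh copy of the base coder starts with weight $1/j$. For $j=1$ this discards all
  older copies.
\item In each step $q_t$ is the weighted average of the copies' distributions. Afterwards the weight of a
  copy with distribution $q$ is multiplied by $q(x_t)/q_t(x_t)$.
\end{enumerate}
The weights always sum to $1$, and at most $M$ copies run at any time.

\begin{theorem}\label{thm:restart}
Let $M=\lceil2/\alpha+\ln m\rceil$, $\alpha_0=\alpha-1/M$ and $b_0=1/(1-\alpha_0)$. Suppose that the base
coder only outputs members of $\P_\eps$ and satisfies $\ell\le b_0\ell^*+K_0$ on all inputs, where
$K_0\ge0$. Then the restart coder with $G=K_0+\ln M$ satisfies
\[
  \ell(I)\le b\,\ell^*(I)+4K_0+4\ln M+B
\]
on every interval $I$ of every input.
\end{theorem}
\begin{proof}
First let $J$ be an interval that begins with the first step of the $j$-th phase of an epoch and ends in the
$j'$-th phase of the same epoch. Let $L$ be the code length on $J$ of the copy that starts with $J$. At the
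end of $J$ this copy has weight
\[
  \frac1j\prod_{i=j+1}^{j'}\Big(1-\frac1i\Big)\cdot e^{\ell(J)-L}=\frac{e^{\ell(J)-L}}{j'}\le1 .
\]
Hence $\ell(J)\le L+\ln M\le b_0\ell^*(J)+G$.

Now let $I$ be arbitrary. Remove the steps of $I$ that precede the first phase start in $I$ (all of $I$ if
there is none). They lie in one phase, so they cost at most $G+\beta$. Cut the rest at the epoch starts into
$r$ intervals of the above kind. All but the first and the last are complete epochs and cost at least $MG$
each. Thus $rG\le2G+\ell(I)/M$. The values of $\ell^*$ on the $r$ intervals sum to at most $\ell^*(I)$, and so
\[
  (1-1/M)\,\ell(I)\le b_0\ell^*(I)+3G+\beta .
\]
The claim follows from $(1-\alpha_0)(1-1/M)\ge1-\alpha$, $M\ge4$ and $\frac43\beta\le B$.
\end{proof}

\section{Bounds for Linear and Geometric Mixtures}\label{sec:bounds}

\paragraph{Both Mixtures are Tame.}
The first lemma is the core of our upper bounds. It takes the tangent of $-\ln$ at $y^{1/b}$ rather than at
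the mixture probability $y$, and pairs it with a power potential of the matching exponent. Power potentials
are familiar from bandit problems \cite{audibert}. The second lemma is a variant of the analysis in
\cite{kivinen}.

\begin{lemma}\label{lem:lin}
Let $\gamma=\min\{2\alpha,\frac12\}$ and $\kappa=5\cdot2^{B/b}/(\alpha B)$. The linear mixture is
$(b,h)$-tame for each of
\[
  h_1(z)=\frac{2z^\alpha}{\alpha^2},\qquad
  h_2(z)=\frac{z^\alpha}{\alpha}+\frac{2z^\gamma}{\alpha\gamma},\qquad
  h_3(z)=-\kappa z\ln z .
\]
\end{lemma}

\begin{lemma}\label{lem:geo}
The geometric mixture is $(b,h)$-tame for $h(z)=-kz\ln z$ whenever $k\ge\beta^2/(2\alpha)$.
\end{lemma}

Later we also need two technical facts about the simplex. Their proofs are in the appendix.

\begin{lemma}\label{lem:dirichlet}
If $\pi$ is uniform on $\S$ and $k\ge1$ is an integer, then
$\int e^{-k\KL(\vec u\|\vec v)}d\pi(\vec v)\ge e^{-F(k)}$ for all $\vec u\in\S$.
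\end{lemma}

\begin{lemma}\label{lem:spread}
For every integer $k\ge1$ there is a distribution $\pi$ with finite support $\mathcal U\subset\S$ such that
each ball $\{\vec u':|\vec u-\vec u'|^2<1/(2k)\}$ with $\vec u\in\mathcal U$ has mass at most $e^{-\Omega(F(k))}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Write $\vec p=\vec p(x)$, $y=\vec w\T\vec p$, $y'=\vec u\T\vec p$ and $c=y^{1/b}=y^{1-\alpha}$. We choose
\[
  \Lambda(\vec u):=-\ln c+1-\vec u\T\vec p/c .
\]
Property 1 is the inequality $\ln z\le z-1$ for $z=y'/c$. Since $-\ln c=-\frac1b\ln y$, Property 2 reads
\begin{equation}\label{eq:key}
  y'\le\big(1+D_h(\vec u,\vec w)\big)\,y^{1-\alpha}.
\end{equation}
This is clear if $y'\le y$. For $0<y<y'\le1$ put $\Delta=(\sqrt{y'/y}-1)^2$. We use two scalar estimates:
\begin{gather}
  \frac{y'}{c}-1\le\frac{y^\alpha}{1-y^\alpha}\,\Delta,\qquad\text{where } 1-y^\alpha\ge\alpha(1-y),\label{eq:s1}\\
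  \frac{\Delta}{1-y}\le\frac{(\sqrt{1-y}-\sqrt{1-y'})^2}{y^2}.\label{eq:s2}
\end{gather}
The first part of \eqref{eq:s1} rearranges to $(y^\alpha\sqrt{y'/y}-1)^2\ge0$, and the second follows from
the concavity of $y^\alpha$. Estimate \eqref{eq:s2} follows from
\[
  \frac{\sqrt{y'}-\sqrt y}{\sqrt{1-y}-\sqrt{1-y'}}=\frac{\sqrt{1-y}+\sqrt{1-y'}}{\sqrt{y'}+\sqrt y}\le\sqrt{\frac{1-y}{y}} .
\]

\emph{The potentials $h_1$ and $h_2$.} We prove \eqref{eq:key} for all $\vec p\in[0,1]^m$. Its left side is
linear in $\vec p$ and its right side is concave, so it suffices to check the vertices of the cube. Then
$y=w(A):=\sum_{i\in A}w_i$ and $y'=u(A)$ for a set $A$ of models, and we may assume $0<y<y'$.

For $0<\eta\le\frac12$ let $D_\eta$ be the divergence of $z^\eta/\eta$ at $(\vec u,\vec w)$. With $r=u_i/w_i$ its
$i$-th term is $w_i^\eta[r-1-(r^\eta-1)/\eta]$. As $(r^\eta-1)/\eta$ is nondecreasing in $\eta$, this term is at
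least $w_i^\eta(\sqrt r-1)^2=w_i^{\eta-1}(\sqrt{u_i}-\sqrt{w_i})^2$. For any nonempty set $C$ we use
$w_i\le w(C)$ and the triangle inequality to get
\[
  D_\eta\ge w(C)^{\eta-1}\big(\sqrt{u(C)}-\sqrt{w(C)}\big)^2 .
\]
We claim that
\begin{equation}\label{eq:deta}
  y^\eta\Delta\le D_\eta\qquad\text{and}\qquad\frac{y^\eta}{1-y}\,\Delta\le2D_\eta .
\end{equation}
The first inequality is the case $C=A$, and it implies the second if $y\le\frac12$. If $y>\frac12$, combine
\eqref{eq:s2} with $y^{\eta-2}\le2(1-y)^{\eta-1}$ and let $C$ be the complement of $A$.

By \eqref{eq:s1} and \eqref{eq:deta} we have $y'/c-1\le\frac2\alpha D_\alpha=D_{h_1}$. Moreover,
\[
  \frac{y^\alpha}{1-y^\alpha}=y^\alpha+\frac{y^{2\alpha}}{1-y^\alpha}\le y^\alpha+\frac{y^\gamma}{\alpha(1-y)},
\]
which gives $y'/c-1\le D_\alpha+\frac2\alpha D_\gamma=D_{h_2}$.

\emph{The potential $h_3$.} Here we keep the given $\vec p$, so $y\ge\eps$. Let $R$ be the relative entropy of
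$(y',1-y')$ with respect to $(y,1-y)$. By data processing $R\le\KL(\vec u\|\vec w)$, so it suffices to show
$y'/c-1\le\kappa R$. Note that $\kappa\ge4/\alpha$, because $2^{B/2}/B\ge0.9$.

If $y>\frac12$, then \eqref{eq:s1} and \eqref{eq:s2} give
$y'/c-1\le\frac4\alpha(\sqrt{1-y}-\sqrt{1-y'})^2\le\frac4\alpha R$, since relative entropy dominates the squared
Hellinger distance. If $y\le\frac12$, put $\lambda=\alpha\ln(1/y)$, so that $ye^\lambda=c$. The variational
inequality for relative entropy yields
\[
  \lambda y'\le R+\ln\big(1+y(e^\lambda-1)\big)\le R+y\lambda e^\lambda=R+\lambda c .
\]
Thus $y'/c-1\le R/(\lambda c)$. The function $\lambda c=\alpha y^{1/b}\ln(1/y)$ first increases and then decreases
in $y$. On $[\eps,\frac12]$ it is therefore at least $\alpha\ln2\cdot\min\{B2^{-B/b},\frac12\}\ge1/\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geo}]
Let $q=\geo(\cdot\,;\vec w,\vec P)$ and $L=-\ln q(x)$. The code length is a linear function plus a
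log-sum-exp function of the weights, so it is convex. Its gradient $\vec g$ at $\vec w$ has the entries
$g_i=\sum_{y\ne x}q(y)\ln(p_i(y)/p_i(x))$. Hence $\|\vec g\|_\infty^2\le\beta^2(1-q(x))^2\le\beta^2L$. The tangent
$\Lambda(\vec u)=L+\vec g\T(\vec u-\vec w)$ has Property 1. With $d=\|\vec u-\vec w\|_1$, Pinsker's inequality gives
\[
  \Lambda(\vec u)+k\KL(\vec u\|\vec w)\ge L-\|\vec g\|_\infty d+\frac{kd^2}2\ge L-\frac{\beta^2L}{2k}\ge\frac Lb .\qedhere
\]
\end{proof}

\paragraph{Upper Bounds on the Code Length.}
We can now state the main result.

\begin{theorem}\label{thm:main}
Fix a row of Table \ref{tab:main} and let $E$ be its expression.
\begin{enumerate}
\item For all $m$, $N$, $B$ and $1<b\le2$ there is a coder with $\ell(I)\le b\,\ell^*(I)+O(E)$ on every interval
  $I$ of every input. In particular it has penalty $O(E)$. In row 1 the hidden constant is $O(\alpha^{-2})$. In
  rows 2 and 3 it is absolute.
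\item Under the condition in the last column, every coder has penalty $\Omega(E)$ at factor $b$, with an absolute
  constant.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{The optimal penalty per segment, where $\alpha=1-1/b$ and $\mu=\min\{m,2^B\}$.}\label{tab:main}
\medskip
\begin{tabular}{rllll}
\toprule
 & $\mix$ & factor & order $E$ of the penalty & lower bound holds if\\
\midrule
1 & $\lin$ & fixed $b$ & $B+\mu^{1/b}\,\ln m/\ln\mu$ & $B\ge(2/\alpha)\log N$\\[3pt]
2 & $\lin$ & uniformly in $b$ & $B+m\ln(1+m^{-\alpha}/\alpha)$ & $B\ge5\log(mN)$\\[3pt]
3 & $\geo$ & uniformly in $b$ & $B+F(B^2/\alpha)$ & $B\ge4\log N$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Item 1]
We apply Theorem \ref{thm:restart}. There $\alpha_0\ge\alpha/2$ and $m^{\alpha-\alpha_0}\le e$, so replacing
$\alpha$ by $\alpha_0$ changes each expression by at most a constant factor. The term
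$\ln M=O(\ln(m/\alpha))$ is within the claimed bounds. Indeed $E\ge\ln m$ in row 1,
$E\ge\ln(\sqrt m/\alpha)$ in row 2, and $E\ge\ln\max\{m,1/\alpha\}$ in row 3. It remains to find, for every
$b\in(1,2]$, a base coder with $\ell\le b\,\ell^*+O(E)$. We obtain it from Proposition \ref{prop:static}.

\emph{Row 1.} We use the single start vector $\vec1/m$ and \eqref{eq:uniform}. If $m\le2^B$, the potential $h_1$
gives the additive term $2b\,m^{1/b}/\alpha^2$. If $m>2^B$, the potential $h_3$ gives
$5b\,\mu^{1/b}\ln m/(\alpha\log\mu)$.

\emph{Row 2.} We use $h=h_2$. Let $\zeta=m^{-\alpha}/\alpha$ and $\bar h=h(1/m)$. Checking both values of $\gamma$
shows $\bar h\le5\zeta+\zeta^2$. If $\zeta\le1$, the start vector $\vec1/m$ gives the term
$6bm\zeta=O(m\ln(1+\zeta))$.

Let $\zeta>1$. The function $h$ is an increasing bijection of $[0,\infty)$. For each vector $\vec j$ of positive
integers with sum at most $m(\bar h+1)$ define $\vec v$ by $h(v_i)=j_i$. There are at most $(e(\bar h+1))^m$ such
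vectors. Let $\pi$ be uniform on their projections. Given $\vec u\in\S$, take $j_i=\lfloor h(u_i)\rfloor+1$. This
choice is admissible, since $\sum_ih(u_i)\le m\bar h$ by concavity. It satisfies $\vec v\ge\vec u$, and so
$D_h(\vec u,\vec v)\le\sum_i(h(v_i)-h(u_i))\le m$. By Observation \ref{obs:three} the same bound holds for the
projection of $\vec v$. The additive term is at most $bm(2+\ln(\bar h+1))=O(m\ln(1+\zeta))$.

\emph{Row 3.} Take $k=\lceil B^2/\alpha\rceil$ in Lemma \ref{lem:geo} and let $\pi$ be uniform on $\S$. By Lemma
\ref{lem:dirichlet} the additive term is at most $bF(k)$.
\end{proof}

\begin{remark}\label{rem:cost}
An average of linear mixtures is a linear mixture. So in rows 1 and 2 the coder uses
$\lin(\cdot\,;\vec w,\vec P_t)$ with a weight vector computed from the past, just as OGD does. For $h_1$ the update
\eqref{eq:update} is
\[
  w_i\ \leftarrow\ \Big(w_i^{-1/b}-\frac\alpha2\cdot\frac{p_i(x_t)}{(\vec w\T\vec p(x_t))^{1/b}}+\lambda\Big)^{-b},
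\]
where the normalizing constant $\lambda$ solves one monotone scalar equation. For $h_3$ it is a multiplicative
update. For fixed $b$ the coder of row 1 stores $M=O(\log m)$ vectors and applies one such update, with $b_0$ in
place of $b$, to each of them per step.

Row 2 with $\zeta>1$ and row 3 average over many start vectors, and we claim no efficient implementation for
them. In row 3 the output is an average of geometric mixtures. With the single start vector $\vec1/m$ that coder
is as cheap as the one of row 1 and has penalty $O(B^2\ln m/\alpha)$. This matches row 3 if $m\ge(B^2/\alpha)^2$.
\end{remark}

\begin{remark}
One coder attains these penalties for all $b$ at once. Take the Bayesian average of the coders for the values
$\alpha=i/j\le\frac12$, with prior weights proportional to $j^{-3}$. The value $\lfloor\alpha M\rfloor/M$ lies between
$\alpha_0$ and $\alpha$, and selecting it costs $3\ln M+O(1)$.

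We can also set $b=1+1/n$ and use $\ell^*\le\beta n$. Then the terms of order $s\sqrt n$ in rows 2 and 4 of
\cite[Table 1]{mattern} become $O(s(B+m\ln(2n)))$ and $O(s(B+m\ln(2Bn)))$. This recovers the known logarithmic
growth in $n$.
\end{remark}

\paragraph{Lower Bounds on the Code Length.}
We turn to Item 2. Fix a coder with penalty $K$ at factor $b$. Each condition in Table \ref{tab:main} implies
$\eps\le N^{-4}$, which we assume from now on. Let $\theta=(N-1)\eps\le\frac18$. A model is \emph{peaked} at $x$ if
it gives probability $1-\theta$ to $x$ and $\eps$ to every other letter. We start with two simple tools. The first
is Shtarkov's argument \cite{shtarkov} with an exponent $b$.

\begin{observation}\label{obs:kraft}
Let each matrix be a function of the preceding letters, and let $\mathcal T$ be a prefix-free set of strings. For
$\sigma\in\mathcal T$ let $p(\sigma)$ be the probability of $\sigma$ under the mixture with some weight vector, which
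may depend on $\sigma$. The coder gives $\sigma$ a probability of at least $e^{-K}p(\sigma)^b$. Its probabilities on
$\mathcal T$ sum to at most $1$, and so
\[
  K\ge\ln\sum_{\sigma\in\mathcal T}p(\sigma)^b .
\]
\end{observation}

\begin{observation}\label{obs:switch}
Suppose that $-\ln\mix(1;\vec w,\vec P)\le\delta$ with $\delta>0$, and $-\ln\mix(2;\vec u,\vec P)\le L$. Then
\[
  2K\ge\ln\frac1{3\delta}-bL .
\]
To see this, present $\vec P$ in every step and output the letter $1$ as long as $q_t(2)>3\delta$. Each such step
increases $\ell-b\,\ell(\vec w)$ by at least $\delta$, so this ends. Then output the letter $2$ as a segment of its
own.
\end{observation}

\begin{lemma}\label{lem:easy}
For both mixtures $K=\Omega(B+\ln m)$.
\end{lemma}
\begin{proof}
Let $n=\lfloor\log m\rfloor$. For each $\sigma\in\{1,2\}^n$ let one model be peaked at $\sigma_t$ in step $t$.
Observation \ref{obs:kraft} gives $K\ge n\ln(2(1-\theta)^2)\ge n\ln\frac32$. Next let model $1$ be peaked at $1$ and
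model $2$ at $2$. Observation \ref{obs:switch} with $\vec e_1$, $\vec e_2$ and $\delta=L=2\theta\le2\eps^{3/4}$ gives
$2K\ge\frac34\beta-O(1)$. The two bounds together prove the claim.
\end{proof}

In particular $K=\Omega(1)$, so we may ignore additive constants in lower bounds on $K$.

\begin{lemma}\label{lem:game}
We have $K=\Omega(F(B^2/\alpha))$ for $\geo$ and $K=\Omega(F(1/\alpha))$ for $\lin$.
\end{lemma}
\begin{proof}
Let $k=\lfloor\beta^2/(5120^2\alpha)\rfloor$ for $\geo$ and $k=\lfloor1/(400^2\alpha)\rfloor$ for $\lin$. If $k=0$,
the claim is $K=\Omega(\ln m)$, which we know. Otherwise it suffices to show $K=\Omega(F(k))$. Take $\pi$ and
$\mathcal U$ from Lemma \ref{lem:spread}. We build the input step by step and maintain
\[
  W(\vec u)=\pi(\vec u)\exp\Big(\frac{100}{b}\big(\ell-b\,\ell(\vec u)\big)\Big),\qquad
  \Phi=\sum_{\vec u\in\mathcal U}W(\vec u),\qquad \nu=W/\Phi .
\]
Initially $\Phi=1$, and $W\le e^{100K}\pi$ at all times. We stop once one of the balls of Lemma \ref{lem:spread} has
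$\nu$-mass above $\frac12$. We show below that until then each step can multiply $\Phi$ by at least $1+\alpha/2$.
Since $\Phi$ is bounded, we do stop. At that time $\frac12\le\Phi/2\le e^{100K}e^{-\Omega(F(k))}$, which proves the
lemma.

\emph{A separating direction.} This step is in the spirit of \cite{mendelson}. Let $\vec u,\vec u'\sim\nu$ be
independent. As we have not stopped, $|\vec u-\vec u'|^2\ge1/(2k)$ with probability at least $\frac12$. For a
uniformly random sign vector $\vec\xi$ and fixed $\vec v$ we have $\mathbb E(\vec\xi\T\vec v)^4\le3|\vec v|^4$. The
Paley--Zygmund inequality then gives $(\vec\xi\T\vec v)^2\ge|\vec v|^2/2$ with probability at least $\frac1{12}$. So
some fixed $\vec\xi$ satisfies $|\vec\xi\T(\vec u-\vec u')|\ge1/(2\sqrt k)$ with probability at least $\frac1{24}$.

Let $a^-$ be minimal with $\nu(\vec\xi\T\vec u\le a^-)\ge\frac1{100}$, and let $a^+$ be maximal with
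$\nu(\vec\xi\T\vec u\ge a^+)\ge\frac1{100}$. One of $\vec\xi\T\vec u$ and $\vec\xi\T\vec u'$ falls outside $[a^-,a^+]$
with probability at most $\frac4{100}<\frac1{24}$. Hence $a^+-a^-\ge1/(2\sqrt k)$. Replace $\vec\xi$ by
$\frac12(\vec\xi-\frac{a^-+a^+}2\vec1)\in[-1,1]^m$. Then both events
\begin{equation}\label{eq:events}
  \vec\xi\T\vec u\ge\frac1{8\sqrt k}\qquad\text{and}\qquad\vec\xi\T\vec u\le-\frac1{8\sqrt k}
\end{equation}
have $\nu$-probability at least $\frac1{100}$.

\emph{The next matrix.} Let $\omega=\min\{\frac34,40\sqrt\alpha\}$. We choose $\vec P$ so that
$p_{\vec u}=\mix(\cdot\,;\vec u,\vec P)$ has two properties:
\begin{itemize}
\item[(i)] $p_{\vec u}(x)\le N^{-2}/2$ for $x>2$, which implies $p_{\vec u}(1)+p_{\vec u}(2)\ge\frac{15}{16}$;
\item[(ii)] $p_{\vec u}(1)-p_{\vec u}(2)$ is at least $\omega$ on the first event in \eqref{eq:events} and at most
  $-\omega$ on the second.
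\end{itemize}
For $\lin$ let $p_i$ give probability $\eps+(1-N\eps)(1\pm\xi_i)/2$ to the letters $1$ and $2$, and $\eps$ to the
others. Then (i) is clear, and (ii) follows from $(1-N\eps)/(8\sqrt k)\ge1/(10\sqrt k)\ge40\sqrt\alpha$.

For $\geo$ let $p_i$ be proportional to $(e^{\beta\xi_i/8},e^{-\beta\xi_i/8},\sqrt\eps,\dots,\sqrt\eps)$. These numbers
sum to at most $Ne^{\beta/8}\le\eps^{-3/8}$, so $p_i\in\P_\eps$. The mixture $p_{\vec u}$ has the same form with
$\vec\xi\T\vec u$ in place of $\xi_i$. This gives (i). Property (ii) follows from
$\frac{15}{16}\tanh z\ge\min\{\frac34,\frac z2\}$ for $z=\beta/(64\sqrt k)\ge80\sqrt\alpha$.

\emph{The next letter.} Let $s(x)=(\mathbb E_\nu\,p_{\vec u}(x)^{100})^{b/100}$. The letter $x$ multiplies $\Phi$ by
$(s(x)/q_t(x))^{100/b}$. Since $q_t$ sums to $1$, it suffices to show $\sum_xs(x)\ge1+\alpha/2$.

If $\omega=\frac34$, then $p_{\vec u}(1)\ge\frac{27}{32}$ on the first event and $p_{\vec u}(2)\ge\frac{27}{32}$ on the
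second. So $s(1)+s(2)\ge2(\frac{27}{32}\cdot100^{-1/100})^2\ge1.28\ge1+\alpha/2$.

If $\omega=40\sqrt\alpha$, let $\bar p(x)$ and $V_x$ be the mean and the variance of $p_{\vec u}(x)$ under $\nu$. By
(ii) the variance of $p_{\vec u}(1)-p_{\vec u}(2)$ is at least $\omega^2/100$, so $V_1+V_2\ge\omega^2/200=8\alpha$. The
function $z^{b/2}$ has slope at least $\frac12$ on $(0,1]$. Therefore
\[
  s(x)\ge(\bar p(x)^2+V_x)^{b/2}\ge\bar p(x)^b+\frac{V_x}2\ge\bar p(x)+(b-1)\,\bar p(x)\ln\bar p(x)+\frac{V_x}2 .
\]
By (i) the entropy of $\bar p$ is at most $\ln3+(\ln N)/(2N)\le\frac32$. With $b-1\le2\alpha$ we obtain
$\sum_xs(x)\ge1-3\alpha+4\alpha$.
\end{proof}

Linear mixtures are harder than Lemma \ref{lem:game} suggests. A rare letter can reveal a small weight, while the
long wait for that letter costs the competitor almost nothing. The rest of the proof exploits this. We use that
the linear mixture gives $x$ at least $1-\theta$ times the total weight of the models peaked at $x$.

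\begin{proof}[Proof of Theorem \ref{thm:main}, Item 2]
Lemma \ref{lem:easy} accounts for the term $B$ in each row, and Lemma \ref{lem:game} completes row 3.

\emph{Row 1.} Let $d=\lfloor e^{-7}\mu^{1/b}\rfloor$. If $d=0$, Lemma \ref{lem:easy} suffices. Otherwise let
$r=\lfloor\mu/d\rfloor$ and $\tau=\lfloor\ln m/\ln\mu\rfloor\ge1$. Since $dr^\tau\le\mu^\tau\le m$, we can form $d$
disjoint blocks of $r^\tau$ models. Within each block we name the models by the words of $\tau$ digits from
$\{1,\dots,r\}$. The competitor will put weight $1/d$ on one model in each block.

The input is a sequence of $d\tau$ \emph{tests}, one for each block and each digit position. A test splits the $r$
digit values into $\lceil r/(N-1)\rceil$ batches of size at most $N-1$ and presents each batch for $d$ steps. The
values in the current batch are assigned distinct letters from $\{2,\dots,N\}$. A model of the block whose digit at
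the tested position is in the batch is peaked at the letter of that digit. All other models are peaked at $1$.

An \emph{outcome} of the test is a run of ones followed by one of the currently assigned letters, which ends the
test. There are $rd\ge\mu/2$ outcomes, and each identifies a digit value. Their length is at most
$T=d\lceil r/(N-1)\rceil$. By the condition on $B$,
\[
  \theta T\le\eps dr+N\eps d\le1+N\eps^{\alpha}\le2 .
\]
If the competitor's model in this block has the identified digit, the outcome has probability at least
\[
  (1-\theta)^T\Big(1-\frac1d\Big)^{d-1}\frac1d\ \ge\ \frac1{e^5d}.
\]
The sequences of outcomes of all tests form a prefix-free set. Each of them names one model per block and thereby
a competitor. Observation \ref{obs:kraft} gives
\[
  K\ge d\tau\ln\Big(\frac\mu2\,(e^5d)^{-b}\Big)\ge d\tau\ln\frac{e^2}{2}=\Omega\Big(\mu^{1/b}\,\frac{\ln m}{\ln\mu}\Big).
\]

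\emph{Row 2.} Let $\zeta=m^{-\alpha}/\alpha$. If $\alpha\le m^{-2}$, then
$F(1/\alpha)\ge(m-1)\ln(1+\alpha^{-1/2})\ge\frac m4\ln(1+\zeta)$, and Lemma \ref{lem:game} suffices. So let
$\alpha>m^{-2}$ and put
\[
  j=\Big\lceil\frac1{\alpha\ln m}\Big\rceil\le\frac3\alpha,\qquad d=\lceil4m^{1/b}\rceil\le5m^{1/b}.
\]
We run one test for each model $i<m$. During this test model $i$ is peaked at $2$ and all others are peaked at $1$.
The outcomes form a prefix-free set, and each determines a weight $u_i$ and a \emph{score}:
\begin{itemize}
\item The string of $jdm$ ones has $u_i=0$ and score $1$.
\item For $jd\le T<jdm$, each string in $\{1,2\}^T$ that ends with its $j$-th letter $2$ has $u_i=j/T$ and score
  $P_T^b$, where $P_T=(j/T)^j(1-j/T)^{T-j}\ge(j/(eT))^j$.
\end{itemize}
Let $Z$ be the sum of all scores of one test. We have $\binom TjP_T\ge1/\sqrt{8j}$ by \cite[Lemma 17.5.1]{eoit}, and
$\binom{T-1}{j-1}=\frac jT\binom Tj$. Put $\rho=(b-1)j=b\alpha j$. Comparing the sum with an integral gives
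\[
  Z-1\ge\sqrt{\frac j8}\sum_{T=jd}^{jdm-1}\frac1T\Big(\frac j{eT}\Big)^\rho
  \ge\sqrt{\frac j8}\;(ed)^{-\rho}\,\frac{1-m^{-\rho}}{\rho}.
\]
From $1/\ln m\le\alpha j\le\alpha+1/\ln m$ we get $m^{-\rho}\le1/e$, $\rho\le4$ and
$(ed)^{-\rho}\ge(5e)^{-4}m^{-\alpha}/e$. Hence $Z-1=\Omega(\zeta/\sqrt j)$. If $j>1$, then $m^\alpha<e$ and so
$j\le9\zeta$. In either case $Z-1=\Omega(\min\{\zeta,\sqrt\zeta\})$, and therefore $\ln Z=\Omega(\ln(1+\zeta))$.

The score of a sequence of $m-1$ outcomes is the product of their scores. Call the sequence \emph{feasible} if
$\sum_{i<m}u_i\le1$. We claim that the feasible sequences have total score at least $Z^{m-1}/2$. If $j>1$, then
$d\ge4m/e>m$ and all sequences are feasible. If $j=1$, draw the outcomes independently with probabilities
proportional to their scores. Then
\[
  \mathbb E\,u_i\le\sum_{T\ge d}T^{-b-1}\le2d^{-b}\le\frac1{2m},
\]
and Markov's inequality proves the claim.

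For a feasible sequence we give the remaining weight to model $m$. The sequence has length at most
$jdm^2\le15m^5$, and $\theta\le m^{-5}$. So the $b$-th power of its probability under the linear mixture is at least
$(1-\theta)^{30m^5}=\Omega(1)$ times its score. Observation \ref{obs:kraft} now gives
$K\ge(m-1)\ln Z-O(1)$, and thus $K=\Omega(m\ln(1+\zeta))$.
\end{proof}

We close by showing that niceness alone does not allow such improvements.

\begin{example}\label{ex:nice}
Let $N=2$, let $a,d>0$ with $ad^2\ge4$, and put $w_0=d/(b-1)$. On the line segment $\W=[w_0,bw_0]$, which has diameter
$d$, let $\mix(2;w,\vec P)=p:=e^{-aw^2/4}\le1/e$. This mixture is nice with constant $a$. The code length $aw^2/4$ of
the letter $2$ is convex, and its squared derivative is $a$ times its value. The code length $-\ln(1-p)$ of the letter
$1$ is convex because $p$ is convex on $\W$. Its squared derivative is
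$ap^2\ln(1/p)/(1-p)^2\le ap\le-a\ln(1-p)$.

Observation \ref{obs:switch} holds for any mixture. With $\delta=2e^{-ab^2w_0^2/4}$ and $L=aw_0^2/4$ it shows that
every coder has
\[
  K\ge\frac{ab\,|\W|^2}{8(b-1)}-\frac{\ln6}2 .
\]
Up to the additive constant, this is within a factor $2b$ of the penalty in \cite[Theorem 3.7]{mattern}.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We determined how much a coder has to pay per segment in order to stay within a factor $b$ of the best piecewise
constant weights. For $b=2$, Mattern's penalty $O(m4^B/B)$ for linear mixtures drops to $O(B+\sqrt m)$, and his
penalty $O(mB^2)$ for geometric mixtures drops to $O(B+F(B^2))$. Under the conditions of Table \ref{tab:main} the
orders given there are optimal among all coders. The result on geometric mixtures covers the PAQ7 mixture with
weights in the simplex.

We did not optimize the constants, and our lower bounds leave out the range where $2^{-B}$ is close to $1/N$. It
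also remains to attain rows 2 and 3 for all parameters at the low computational cost of row 1.

\appendix
\section{Proofs of Lemma \ref{lem:dirichlet} and Lemma \ref{lem:spread}}

\begin{proof}[Proof of Lemma \ref{lem:dirichlet}]
Let $g(z)=\ln\Gamma(z+1)-z\ln z$ with $g(0)=0$. Dirichlet's integral gives
\[
  \int\prod_i\Big(\frac{v_i}{u_i}\Big)^{ku_i}d\pi(\vec v)
  =\frac{(m-1)!}{(m+k-1)!}\prod_i\frac{\Gamma(ku_i+1)}{u_i^{ku_i}}
  =\exp\Big(-F(k)+\sum_ig(ku_i)-g(k)\Big),
\]
where factors with $u_i=0$ equal $1$. We have $g''(z)=\sum_{j\ge1}(z+j)^{-2}-1/z<0$. So $g$ is concave, and with
$g(0)=0$ it is subadditive. Hence $\sum_ig(ku_i)\ge g(k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
We use $d=\min\{k,\lfloor m/2\rfloor\}$ disjoint blocks of models, each with total weight $1/d$. Independently of the
others, each block distributes its weight in one of $r\ge2$ equally likely ways.
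\begin{itemize}
\item If $k\le m/2$, a block has $r=\lfloor m/k\rfloor$ models, and one of them gets the whole weight.
\item If $k>m/2$, a block has two models. We put $r=1+\lfloor\sqrt{k/d}\rfloor$ and give the first model weight
  $i/(d(r-1))$ for some $i\in\{0,\dots,r-1\}$.
\end{itemize}
In both cases $d\ln r=\Omega(F(k))$, and two different ways have squared distance at least $2/(dk)$. So a support
point in the ball around $\vec u$ agrees with $\vec u$ in more than $3d/4$ blocks. By the Chernoff bound this has
probability at most $e^{-dR}$, where $R$ is the relative entropy of $(\frac34,\frac14)$ with respect to
$(\frac1r,1-\frac1r)$. For $r=2$ we have $R>0.13$, and for $r\ge3$ we have $R\ge\frac34\ln r-0.57$. Thus
$R\ge\frac16\ln r$, and the ball has mass at most $r^{-d/6}$.
\end{proof}

\end{document}
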